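# Provably optimal online learning of quantum states via pointer-assisted natural gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sbahi et al. showed that online natural gradient descent in the Bogoliubov-Kubo-Mori metric is quantum Fisher efficient, provided that it converges. Their result is asymptotic and concerns a generalized covariance of auxiliary observables. We prove an efficiency theorem for the actual mean squared error, with no convergence hypothesis. From any initialization, our descent rule attains the Holevo bound on $N$ copies up to a remainder $KN^{-3/2}$. The constant $K$ does not otherwise depend on the Hilbert space dimension once a regularity bound is fixed, and the exponent is optimal under our hypotheses. The rule also attains the Bures-Helstrom bound whenever any estimator can, which answers a question of Sbahi et al. For lattice Hamiltonians at any fixed temperature, polynomially many Gibbs states suffice to come within $1+\varepsilon$ of the instance-optimal error. Finally, we determine for every full-rank model the order of the relative gap between the best $N$-copy measurement and the Bures-Helstrom bound. It is $\Theta(1)$, $\Theta(N^{-1/2})$, $\Theta(N^{-1})$ or zero, according to explicit commutation conditions.

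## I. Introduction

When the data of a learning problem are quantum states, every sample must be prepared in the laboratory and can be used only once. The constant in front of the statistical error therefore matters, as does the sample size at which that constant takes effect. Classically, Amari showed that online natural gradient descent has the best possible constant, a property called *Fisher efficiency* [2].

Sbahi et al. [1] gave a quantum version. They assume that online descent in the Bogoliubov-Kubo-Mori (BKM) metric converges, and conclude that a generalized covariance equals $(\mathcal I^{\rm BKM})^{-1}/N+O(N^{-2})$. They ask whether a descent rule can be efficient for the Bures-Helstrom (BH) metric. Their generalized covariance is not the error of the classical iterates. For that error the fundamental limit is the *Holevo bound* [3].

The Holevo bound is known to be asymptotically attainable by collective measurements [4–7], including ones based on random purification [8]. Tsang [9] proposed coupling the copies to bosonic ancillas, analyzed the scheme in the central limit approximation, and left the finite-size error open. Ning [10] gave finite-sample distributional guarantees, with a smoothing cost, in an $N^{-1/2}$-neighborhood of a known point. Conlon et al. [11] showed that for full-rank models a single-copy gap persists at every finite $N$. They also showed that the Nagaoka-Hayashi bound approaches the Holevo bound at least as fast as $N^{-1/2}$. That quantity is a lower bound, so its convergence does not supply a measurement.

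In this work we construct an online estimator that reaches the Holevo bound globally and at the optimal rate.

## II. Overview of contributions

### A. Fisher efficiency without a convergence hypothesis

Our rule reads all components of the natural gradient through a register of $p$ oscillators, where $p$ is the number of parameters. Each copy interacts with the register once and is then discarded. Theorem 2 gives the resulting error matrix at every sample size and covers every monotone metric.

The pointer measurement goes back to Arthurs and Kelly [12], and Tsang [9] applied such pointers to the Holevo bound. Our new ingredient is a correction to the coupling that cancels its leading nonlinear back-action. It plays the role of a Darboux chart, and we construct it with bounds that do not depend on the spectrum of the state.

### B. Efficient learning of many-body states

The sample complexity of Hamiltonian learning from Gibbs states is now understood in many regimes up to factors such as $e^{O(\beta)}$ [13–17]. Theorem 5 attains the exact instance-dependent constant for the squared error after polynomially many copies. It includes a matching lower bound for all estimators.

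### C. The size of the remainder

The efficiency criterion of [1] has remainder $O(N^{-2})$. Theorem 6 decides exactly when a locally unbiased measurement can meet the BH bound with such a remainder.

## III. Background

### A. Monotone metrics and natural gradients

Let $\rho_\theta$, $\theta\in\Theta\subset\mathbb R^p$, be finite-dimensional density operators. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert-Schmidt norms.

An *influence tuple* at $\theta$ is a tuple $X=(X_1,\dots,X_p)$ of Hermitian operators with
$$\operatorname{tr}\rho_\theta X_a=0,\qquad \operatorname{tr}(\partial_b\rho_\theta)X_a=\delta_{ab}.$$
Thus $\operatorname{tr}\rho_{\theta^*}X=\theta^*-\theta+O(|\theta^*-\theta|^2)$. A monotone metric $f$, with logarithmic derivatives $L^f_a$ and information matrix $\mathcal I^f$, gives the influence tuple $X^f=(\mathcal I^f)^{-1}L^f$. In particular,
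$$L_a^{\rm BKM}=\partial_a\log\rho_\theta,\qquad \partial_a\rho_\theta=\tfrac12\{\rho_\theta,L_a^{\rm BH}\}.$$

For BKM, $\operatorname{tr}\rho_{\theta^*}X^{\rm BKM}$ is minus the natural gradient of $D(\rho_{\theta^*}\Vert\rho_\theta)$. Step $j$ of the rule in [1] adds $1/j$ times an estimate of this vector. We use $X^f$ in the same way for other metrics.

### B. Parameter estimation bounds

Define real matrices $S$ and $\sigma$ by $Z_{ab}=\operatorname{tr}\rho_\theta X_aX_b=S_{ab}+i\sigma_{ab}$. With $|\sigma|=(\sigma^T\sigma)^{1/2}$, put
$$V_\theta(X)=S+|\sigma|,\qquad C_H(\theta)=\inf_X\operatorname{tr}V_\theta(X),$$
where the infimum is over influence tuples. Other positive definite weight matrices reduce to this case by a linear change of coordinates.

An estimator has error matrix $\mathrm{MSE}=\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^T$. It is *locally unbiased* at $\theta$ if its mean there is $\theta$ and the Jacobian of its mean is the identity. Every such estimator on $N$ copies obeys [3, 4]
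$$\operatorname{tr}\mathrm{MSE}\ge C_H/N,\qquad \mathrm{MSE}\succeq(\mathcal I^{\rm BH})^{-1}/N. \tag{1}$$
For full-rank states, $C_H=\operatorname{tr}(\mathcal I^{\rm BH})^{-1}$ holds exactly when the model is *compatible* [18]:
$$\operatorname{tr}\rho_\theta[L_a^{\rm BH},L_b^{\rm BH}]=0\quad\text{for all }a,b. \tag{2}$$

The matrix $(\mathcal I^{\rm BKM})^{-1}$ has smaller trace than $(\mathcal I^{\rm BH})^{-1}$ unless $\rho_\theta$ commutes with its derivatives. By (1), the formula of [1] therefore cannot in general describe the actual error. An appendix of [1] also asserts (2) for all spectrally parameterized models. This fails for the two rotation parameters of a qubit with nonzero Bloch vector, so the term $|\sigma|$ is needed for those models too.

## IV. Efficient online learning

### A. Online natural gradient with a pointer

**Assumption 1.** There is $\Lambda\ge\max(2,p)$ such that:

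1. $\Theta$ is compact and convex, with diameter at most $\Lambda$.
2. $\rho_\theta$ is $C^2$, and its first and second partial derivatives have trace norm at most $\Lambda$.
3. There are $m\le\Lambda$ observables with $\|O_i\|\le1$ and $|\theta-\theta'|\le\Lambda\max_i|\operatorname{tr}(\rho_\theta-\rho_{\theta'})O_i|$ on $\Theta$.
4. A measurable field of influence tuples $X(\theta)$ is given, with $\|X_a(\theta)\|\le\Lambda$.

Throughout, $K$ denotes a quantity bounded by $\Lambda^c$ for an absolute constant $c$. It may change from line to line.

Fix a budget of $N$ copies. If $N\le256m^2$, output any point of $\Theta$. Otherwise set
$$j=N-\lceil7m\sqrt N\rceil,\quad T=\lfloor\log_2j\rfloor+1,\quad j_t=\lfloor j2^{t-T}\rfloor,\quad k_t=j_t-j_{t-1}.$$

> **Algorithm 1.** Choose any $\theta_0\in\Theta$. For $t=1,\dots,T$:
>
> 1. Measure each $O_i$ on $\lceil\sqrt{k_t}\rceil$ copies. Let $c_t\in\Theta$ best fit the sample means in the maximum norm.
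> 2. Let $\vartheta_t$ be the Euclidean projection of $\theta_{t-1}$ onto $\{\theta\in\Theta:|\theta-c_t|\le k_t^{-1/8}\}$.
> 3. Pass $k_t$ copies, one at a time, through the pointer measurement of Appendix A for $\rho_{\vartheta_t}$ and $X(\vartheta_t)$. Call the outcome $Y_t$.
> 4. Set $\theta_t=\theta_{t-1}+\frac{k_t}{j_t}(\vartheta_t-\theta_{t-1}+Y_t)$.
>
> Output $\theta_T$.

When the projection is inactive, step 4 is a natural gradient step with the batched form of the learning rate $1/j$.

### B. Fisher efficiency

**Theorem 2.** *Under Assumption 1, Algorithm 1 uses at most $N$ copies. For every $N$ and every true parameter $\theta^*\in\Theta$ the following hold.*

*(i) If each $X_a(\theta)$ is $\Lambda$-Lipschitz in operator norm, then*
$$\Big\|\mathrm{MSE}-\tfrac1NV_{\theta^*}(X(\theta^*))\Big\|\le KN^{-3/2}.$$

*(ii) If $\operatorname{tr}V_\theta(X(\theta))\le(1+\varepsilon)C_H(\theta)$ on $\Theta$, with $0\le\varepsilon\le1$, then*
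$$\operatorname{tr}\mathrm{MSE}\le(1+\varepsilon)^2\,\frac{C_H(\theta^*)}N+KN^{-3/2}.$$

**Corollary 3.** *Let $\theta\mapsto\rho_\theta$ be a smooth injective immersion of a compact convex set into the full-rank states. Uniformly in $\theta^*$:*

*(a) an optimal field gives $\operatorname{tr}\mathrm{MSE}\le C_H(\theta^*)/N+O(N^{-3/2})$;*

*(b) any monotone metric gives $\mathrm{MSE}=V_{\theta^*}(X^f)/N+O(N^{-3/2})$;*

*(c) the BH metric gives $\mathrm{MSE}=\mathcal I^{\rm BH}(\theta^*)^{-1}/N+O(N^{-3/2})$ wherever (2) holds.*

By (1) and (2), part (c) covers every case in which the BH bound can be attained. Some quantum memory is necessary. At the maximally mixed qubit the BH bound is $3/N$, while adaptive single-copy measurements need $9/N$ [19].

The exponent in Theorem 2(ii) is optimal, even among biased estimators.

**Proposition 4.** *There is an absolute $\Lambda$ such that, for each $N$, some model satisfies Assumption 1 with an optimal field, and every estimator on $N$ copies of it obeys*
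$$\sup_\theta\,[N\operatorname{tr}\mathrm{MSE}(\theta)-C_H(\theta)]\ge\frac1{8\sqrt N}-\frac{10}N.$$

The proofs are in Appendix B. The model in Proposition 4 is classical and depends on $N$. Section V exhibits the same exponent for fixed quantum models and locally unbiased estimators.

### C. Application to many-body states

Consider the quantum exponential family
$$\rho_\theta=e^{-\sum_a\theta_aE_a}/\mathcal Z_\theta,\qquad\|E_a\|\le1,\qquad\Theta=[-\beta,\beta]^p.$$
Its eigenvalues can be exponentially small, so compactness gives no useful bound on the optimal influence tuples. We show that nearly optimal ones have polynomial norm.

**Theorem 5.** *Suppose $\nabla^2\log\mathcal Z_\theta\succeq\alpha>0$ on $\Theta$, and let $0<\varepsilon\le\frac12$. Then $C_H\ge p$, and the following hold with $K=(2+p+\beta+1/\alpha+1/\varepsilon)^c$.*

*(i) For a suitable field, Algorithm 1 satisfies, at every $\theta^*\in\Theta$,*
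$$N\operatorname{tr}\mathrm{MSE}\le(1+\varepsilon)^2C_H(\theta^*)+KN^{-1/2}.$$

*(ii) If the cube $\mathcal Q$ of half-width $N^{-1/4}$ about $\theta^*$ lies in $\Theta$, then every estimator on $N$ copies satisfies*
$$\sup_{\theta\in\mathcal Q}N\operatorname{tr}\mathrm{MSE}(\theta)\ge(1-\varepsilon)C_H(\theta^*)-KN^{-1/4}.$$

The proof is in Appendix C. Suppose the $E_a$ are distinct non-identity Pauli operators of bounded range on an $n$-qubit lattice of fixed dimension. Then $p=O(n)$, and Ji and Wang [17, Theorem 1.1], improving [13], give $\alpha=e^{-O(1+\beta)}$. Hence $\operatorname{poly}(n,e^\beta,1/\varepsilon)$ copies suffice for error $(1+\varepsilon)C_H/N$. No decay of correlations is required.

## V. Distance to the Bures-Helstrom bound

Fix a full-rank state $\rho=\rho_\theta$ with linearly independent derivatives. A *tangent vector* is a real combination of the $\partial_a\rho$. Let $C_N$ be the infimum of $\operatorname{tr}\mathrm{MSE}$ over locally unbiased estimators on $N$ copies, and set
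$$\Delta_N=NC_N-\operatorname{tr}(\mathcal I^{\rm BH})^{-1}.$$

**Theorem 6.** *Always $0\le NC_N-C_H=O(N^{-1/2})$. Moreover, exactly one of the following cases occurs.*

| Case | Condition | $\Delta_N$ |
|---|---|---|
| (a) | (2) fails | $\Theta(1)$ |
| (b) | (2) holds, and two tangent vectors commute with $\rho$ but not with each other | $\Theta(N^{-1/2})$ |
| (c) | (2) holds, no such pair exists, and the $L_a^{\rm BH}$ do not all commute | $\Theta(N^{-1})$ |
| (d) | the $L_a^{\rm BH}$ all commute | $0$ |

Cases (a) and (d) are known [18], as is the strict positivity of the gap in (b) and (c) [11]. Hayashi and Matsumoto [4] calculated finite-size corrections for the full qubit model, including the slow one at the maximally mixed state. What we add is the general rates and the criterion that separates them. The proof is in Appendix D.

## VI. Discussion & Outlook

We have shown that a natural gradient rule attains the true precision limit of quantum estimation, with a finite-sample guarantee that remains useful for many-body systems. Relative to [1], the rule adds batching, a trust region and a pointer register. It also needs the budget $N$ in advance.

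As in [1], we count data copies and treat model quantities as exactly available. We make no claim about running time, and we have not optimized the degree of $K$. The $O(N^{-2})$ remainder of Theorem 6(c) is proved for locally unbiased measurements. Whether an online rule achieves it globally is left open.

## References

1. F. M. Sbahi et al., *Provably efficient variational generative modeling of quantum many-body systems via quantum-probabilistic information geometry*, arXiv:2206.04663.
2. S. Amari, Neural Comput. **10**, 251 (1998).
3. A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory* (1982).
4. M. Hayashi and K. Matsumoto, arXiv:quant-ph/0411073.
5. J. Kahn and M. Guţă, Commun. Math. Phys. **289**, 597 (2009).
6. K. Yamagata, A. Fujiwara and R. D. Gill, Ann. Statist. **41**, 2197 (2013).
7. Y. Yang, G. Chiribella and M. Hayashi, Commun. Math. Phys. **368**, 223 (2019).
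8. S. Zhou, arXiv:2605.03975.
9. M. Tsang, arXiv:2603.17955.
10. N. Ning, arXiv:2611.36341.
11. L. O. Conlon, J. Suzuki, P. K. Lam and S. M. Assad, arXiv:2208.07386.
12. E. Arthurs and J. L. Kelly, Bell Syst. Tech. J. **44**, 725 (1965).
13. A. Anshu, S. Arunachalam, T. Kuwahara and M. Soleimanifar, arXiv:2004.07266.
14. J. Haah, R. Kothari and E. Tang, arXiv:2108.04842.
15. C.-F. Chen, A. Anshu and Q. T. Nguyen, arXiv:2504.02706.
16. T.-H. Yang, arXiv:2611.01520.
17. Z. Ji and W. Wang, arXiv:2612.44463.
18. S. Ragy, M. Jarzyna and R. Demkowicz-Dobrzański, Phys. Rev. A **94**, 052108 (2016).
19. R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).
20. M. B. Hastings, Phys. Rev. B **76**, 201102 (2007).
21. R. D. Gill, *Conciliation of Bayes and pointwise quantum state estimation*, in *Quantum Stochastics and Information* (2008).

## Appendix A: The pointer measurement

Fix a state $\rho$. Call an operator *centered* if its expectation in $\rho$ vanishes. For Hermitian operators put
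$$[\![A,B]\!]=-i[A,B],\qquad\omega(A,B)=\operatorname{tr}\rho[\![A,B]\!].$$
Let $X_1,\dots,X_p$ be centered and Hermitian, with $p\le\Lambda$ and $\|X_a\|\le\Lambda$. Note that $\omega(X_a,X_b)=2\sigma_{ab}$.

### 1. The corrected coupling

**Lemma A.1.** *There is a Hermitian-valued polynomial $H(u)$ on $\mathbb R^p$, of degree at most three and with coefficients of norm at most $K$, with the following property. Put $U=e^{iH}$ and $A_a=-iU^\dagger\partial_aU$. Then $A(0)=X$, and the second-order Taylor polynomial of $\operatorname{tr}\rho A(u)$ at zero is $-\sigma u$.*

*Proof.* Let $t_{a|bc}=\omega(X_a,[\![X_b,X_c]\!])$. This is antisymmetric in $b,c$, and the Jacobi identity gives
$$t_{a|bc}+t_{b|ca}+t_{c|ab}=0.$$
The statement is invariant under rotations of $\mathbb R^p$. We may therefore assume
$$\sum_{b,c}t_{a|bc}t_{a'|bc}=\lambda_a^2\delta_{aa'},\qquad\lambda_1\ge\dots\ge\lambda_p\ge0.$$
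The operators $D_a=\sum_{b,c}t_{a|bc}[\![X_b,X_c]\!]$ then satisfy $\|D_a\|\le K\lambda_a$ and $\omega(X_{a'},D_a)=\lambda_a^2\delta_{aa'}$.

For $b\le c$ define
$$w_{a|bc}=w_{a|cb}=\begin{cases}\frac12t_{b|ca},&a\le c,\\0,&a\ge c.\end{cases}$$
The two cases agree when $a=c$. For $a\le c$, Jacobi gives $|t_{b|ca}|\le\lambda_a+\lambda_c\le2\lambda_a$. Hence $|w_{a|bc}|\le\lambda_a$ always.

We claim that, for all indices,
$$w_{b|ac}-w_{a|bc}=\tfrac12t_{c|ab}. \tag{A1}$$
If $c$ is the largest index, the left side is $\frac12(t_{a|cb}-t_{b|ca})$, and Jacobi applies. If $b$ is the largest, it is $-\frac12t_{c|ba}$. The remaining case follows by antisymmetry in $a,b$.

Let $W_{bc}$ be the operator $\sum_{a:\lambda_a>0}w_{a|bc}\lambda_a^{-2}D_a$ minus its expectation. Then $\|W_{bc}\|\le K$ and $\omega(X_a,W_{bc})=w_{a|bc}$. Set
$$H(u)=\sum_au_aX_a+\frac12\sum_{b,c}u_bu_cW_{bc}-\frac1{12}\sum_{a,b,c}w_{a|bc}u_au_bu_c.$$
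Duhamel's formula gives
$$A_a=\partial_aH+\tfrac12[\![H,\partial_aH]\!]+\tfrac16[\![H,[\![H,\partial_aH]\!]]\!]+O(|u|^3).$$
The linear part of $\operatorname{tr}\rho A_a$ is $\frac12\sum_bu_b\,\omega(X_b,X_a)=-(\sigma u)_a$. The quadratic part is
$$\sum_{b,c}u_bu_c\Big(\tfrac12w_{b|ac}-\tfrac14w_{a|bc}+\tfrac16t_{b|ca}-\tfrac1{12}w_{a|bc}-\tfrac16w_{b|ac}\Big).$$
By (A1) this equals $\frac16\sum_{b,c}u_bu_c(t_{c|ab}+t_{b|ca})=0$. ∎

The construction can be made measurable in $(\rho,X)$ by a measurable choice of eigenbasis. Repeated use of Duhamel's formula bounds derivatives of $U$ of fixed order $q$ by $K(1+|u|)^{2q}$. Consequently,
$$\|\partial^\gamma A_a(u)\|\le K(1+|u|)^{10}\qquad(|\gamma|\le4). \tag{A2}$$

### 2. Moments of the readout

The measurement on $k$ copies is as follows. Put $\Gamma=|\sigma|+k^{-1/2}$, and prepare $p$ oscillators in the wave function $\psi(y)\propto e^{-y^T\Gamma y/2}$. Apply $U(y/\sqrt k)$ to each copy in turn, controlled on the position $y$. Then measure the momenta $-i\nabla_y$ and divide the outcome by $\sqrt k$ to obtain $Y$.

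**Lemma A.2.** *Suppose the copies are in the state $\tau$. Put $\delta=\|\tau-\rho\|_1$ and $\mu=\operatorname{tr}\tau X$. There are operators $\bar X_a$, independent of $\tau$, such that*
$$\mathbb EY=\operatorname{tr}\tau\bar X,\qquad\|\bar X_a-X_a\|\le Kk^{-1/2},\qquad|\operatorname{tr}\rho\bar X_a|\le K/k. \tag{A3}$$
*Moreover,*
$$\big\|k\operatorname{Cov}Y-S-|\sigma|\big\|\le K(k^{-1/2}+k^{1/2}\delta^2), \tag{A4}$$
$$\|Y-\mu\|_{L^4}\le K(k^{-1/2}+k^{-1/4}\delta). \tag{A5}$$

*Proof.* Under $\psi^2$, the vector $u=y/\sqrt k$ is a centered Gaussian with covariance $\Gamma^{-1}/2k\preceq k^{-1/2}$. For fixed $q,q'$ we thus have
$$\mathbb E|u|^q(1+|u|)^{q'}\le Kk^{-q/4}. \tag{A6}$$
Define
$$\zeta(u)=\operatorname{tr}\tau A(u)-\mu+\sigma u=[\operatorname{tr}\rho A(u)+\sigma u]+\operatorname{tr}(\tau-\rho)(A(u)-X).$$
By Lemma A.1 and (A2),
$$|\zeta|\le K(|u|^3+\delta|u|)(1+|u|)^{10},\qquad\|\nabla\zeta\|\le K(|u|^2+\delta)(1+|u|)^{10}. \tag{A7}$$

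Fix a unit vector $v$, and let $\Psi$ be $\psi$ tensored with a purification of $\tau^{\otimes k}$. In the Heisenberg picture, $\sqrt k\,v\cdot(Y-\mu)$ is the observable $\Pi+M$, where $\Pi=-iv\cdot\nabla_y$ and
$$M=k^{-1/2}\sum_{i=1}^kv\cdot(A^{(i)}(u)-\mu)=\sqrt k\,v\cdot(\zeta-\sigma u)+F(u).$$
Here the superscript labels the copy. For each $u$, the operator $F(u)$ is $k^{-1/2}$ times a sum of independent observables with mean zero in $\tau$.

*Mean.* Since $\langle\Pi\rangle=0$, we may take $\bar X=\mathbb E_uA(u)$. Odd polynomials in $u$ have mean zero. Taylor expansion of $A$ to first order, and of $\operatorname{tr}\rho A$ to third order, now gives (A3) by (A2) and (A6).

*Variance.* We have $\Pi\Psi=i(v^T\Gamma y)\Psi$, so $\operatorname{Re}\langle\Pi\Psi,M\Psi\rangle=0$. This yields the exact formula
$$k\operatorname{Var}(v\cdot Y)=\tfrac12v^T\Gamma v+k\operatorname{Var}_u\big(v\cdot(\zeta-\sigma u)\big)+\mathbb E_u\operatorname{Var}_\tau(v\cdot A(u)).$$
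By Taylor expansion to first order, the last term is $v^TSv+O(K(k^{-1/2}+\delta))$.

In the middle term, $k\operatorname{Var}(v^T\sigma u)=\frac12v^T|\sigma|^2\Gamma^{-1}v$. The matrix $\frac12(\Gamma+|\sigma|^2\Gamma^{-1})$ is within $k^{-1/2}$ of $|\sigma|$. Next, (A6) and (A7) give $k\mathbb E|\zeta|^2\le K(k^{-1/2}+k^{1/2}\delta^2)$. For the cross term, Gaussian integration by parts and $\|\sigma\Gamma^{-1}\|\le1$ give
$$k\,|\operatorname{Cov}(v^T\sigma u,v\cdot\zeta)|=\tfrac12\big|v^T\sigma\Gamma^{-1}\,\mathbb E\nabla(v\cdot\zeta)\big|\le K(k^{-1/2}+\delta).$$
Since $2\delta\le k^{-1/2}+k^{1/2}\delta^2$, this proves (A4).

*Fourth moment.* The fourth moment of $\Pi+M$ is the squared norm of
$$\Pi^2\Psi+2M\Pi\Psi-i(v\cdot\nabla_yM)\Psi+M^2\Psi.$$
The first and third terms have norm at most $K$. The Gaussians $v^T\Gamma y$ and $v^T\sigma y$ have variance at most $K$, and independence gives $\langle F^4\rangle\le K$. Hence
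$$\langle M^4\rangle\le K(1+k^2\mathbb E|\zeta|^4)\le K(1+k\delta^4).$$
This bounds the last term. By Cauchy-Schwarz it also bounds the second, which proves (A5). ∎

## Appendix B: Optimality guarantees

### 1. Proof of Theorem 2

For $N\le256m^2$ the claims hold by enlarging $K$. Otherwise $j\ge N/2$ and $1/j=1/N+O(KN^{-3/2})$. The schedule satisfies $j_0=0$, $j_1=1$ and $2j_{t-1}\le j_t\le2k_t$, with $k_t\le2j_{t-1}$ for $t\ge2$. In particular $\sum_t\sqrt{j_t}\le3.5\sqrt j$. Step 1 therefore uses at most $7m\sqrt N$ copies in total.

**One round.** Put
$$e_t=\theta_t-\theta^*,\qquad d_t=|\vartheta_t-\theta^*|\le\Lambda,\qquad\eta_t=\vartheta_t+Y_t-\theta^*.$$
Then
$$j_te_t=j_{t-1}e_{t-1}+k_t\eta_t. \tag{B1}$$
Let $\mathcal F_t$ be the history up to step 2 of round $t$. Write $\bar\eta_t=\mathbb E[\eta_t|\mathcal F_t]$ and $V(\theta)=V_\theta(X(\theta))$. In Lemma A.2 we have $\delta\le Kd_t$ and $\mu=\theta^*-\vartheta_t+O(Kd_t^2)$. Therefore
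$$|\bar\eta_t|\le K(k_t^{-1}+d_t^2), \tag{B2}$$
$$\|k_t\operatorname{Cov}(\eta_t|\mathcal F_t)-V(\vartheta_t)\|\le K(k_t^{-1/2}+k_t^{1/2}d_t^2), \tag{B3}$$
$$\mathbb E[|\eta_t|^4\,|\,\mathcal F_t]^{1/4}\le K(k_t^{-1/2}+k_t^{-1/4}d_t+d_t^2). \tag{B4}$$

**Convergence.** By Assumption 1(3), $|c_t-\theta^*|$ is at most $2\Lambda$ times the largest error of a sample mean. Hoeffding's inequality gives
$$\Pr[|c_t-\theta^*|>k_t^{-1/8}]\le2m\,e^{-k_t^{1/4}/(8\Lambda^2)}\le Kk_t^{-4}.$$
Outside this event the trust region contains $\theta^*$, so $d_t\le\min(|e_{t-1}|,2k_t^{-1/8})$. With (B4), for one fixed $K_1\le K$,
$$\|d_t\|_{L^4}\le\|e_{t-1}\|_{L^4}+K/k_t,\qquad\|\eta_t\|_{L^4}\le K_1\big(k_t^{-1/2}+k_t^{-1/8}\|e_{t-1}\|_{L^4}\big).$$
Put $z_t=\sqrt{j_t}\,\|e_t\|_{L^4}$. For $t\ge2$, (B1) implies
$$z_t\le2^{-1/2}(1+2K_1k_t^{-1/8})z_{t-1}+K_1.$$
The coefficient is below $0.85$ once $k_t\ge(10K_1)^8$. In the earlier rounds $z_t\le K$, because $e_t$ is a convex combination of the $\eta_s$ and $\|\eta_s\|_{L^4}\le K$. Thus $z_t\le K$ for all $t$, and
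$$\|d_t\|_{L^4}\le Kk_t^{-1/2}. \tag{B5}$$

**The error matrix.** Write $je_T=\mathcal M_T+\sum_tk_t\bar\eta_t$, where $\mathcal M_t=\sum_{s\le t}k_s(\eta_s-\bar\eta_s)$ is a martingale. By (B3) and (B5),
$$\mathbb E\mathcal M_t\mathcal M_t^T=\sum_{s\le t}k_s\mathbb EV(\vartheta_s)+O(K\sqrt{j_t}).$$
By (B2) and (B5), $\|k_t\bar\eta_t\|_{L^2}\le K$. The second moment of the accumulated bias is therefore at most $KT^2\le K\sqrt j$.

Since $\bar\eta_t$ is $\mathcal F_t$-measurable,
$$\|\mathbb E\mathcal M_T(k_t\bar\eta_t)^T\|=\|\mathbb E\mathcal M_{t-1}(k_t\bar\eta_t)^T\|\le K\sqrt{j_{t-1}}.$$
These terms also sum to at most $K\sqrt j$. We conclude that
$$\mathrm{MSE}=j^{-2}\sum_tk_t\,\mathbb EV(\vartheta_t)+O(Kj^{-3/2}). \tag{B6}$$

**Part (i).** The absolute value of Hermitian matrices is 1-Lipschitz in Hilbert-Schmidt norm. Applying this to $i\sigma$ shows that $V$ is $K$-Lipschitz. Now (B5) and (B6) give the claim.

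**Part (ii).** We show that, for every $\theta\in\Theta$,
$$C_H(\theta)\le\operatorname{tr}V(\theta^*)+K|\theta-\theta^*|. \tag{B7}$$
Let $X=X(\theta^*)$ and $J_{ab}=\operatorname{tr}(\partial_b\rho_\theta)X_a$, so that $\|J-1\|\le K|\theta-\theta^*|$. If $\|J-1\|\le\frac12$, then $J^{-1}(X-\operatorname{tr}\rho_\theta X)$ is an influence tuple at $\theta$ within $K|\theta-\theta^*|$ of $X$. This gives (B7). Otherwise $|\theta-\theta^*|\ge1/K$, and (B7) follows from $C_H\le K$.

By the hypothesis and (B7), $\operatorname{tr}V(\vartheta_t)\le(1+\varepsilon)^2C_H(\theta^*)+Kd_t$. Substituting in (B6) and using (B5) completes the proof. ∎

### 2. Proof of Corollary 3

Let the $O_i$ span the Hermitian operators. An injective immersion of a compact convex set has a Lipschitz inverse, so Assumption 1(1)–(3) holds for some $\Lambda$. Each field $X^f$ is smooth, since operator monotone functions are analytic. This proves (b). For BH we have $S=(\mathcal I^{\rm BH})^{-1}$, and (2) says that $\sigma=0$. This proves (c).

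For (a), note that $\operatorname{tr}V_\theta(X)\ge\lambda_{\min}(\rho_\theta)\sum_a\|X_a\|_2^2$. Minimizers therefore exist, and comparison with $X^{\rm BH}$ bounds them uniformly. The measurable maximum theorem supplies a measurable choice. Apply Theorem 2(ii) with $\varepsilon=0$. ∎

### 3. Proof of Proposition 4

Let $\Theta=[-1,1]$ and $\ell=1/(2\sqrt N)$. Take the diagonal state given by the product of the distributions
$$p_\theta=\tfrac12(1\pm\sin\theta),\qquad q_\theta=\Big(1-\ell,\ \tfrac\ell4(1\pm\ell\cos\tfrac\theta\ell),\ \tfrac\ell4(1\pm\ell\sin\tfrac\theta\ell)\Big),$$
on two and five outcomes respectively. The first two derivatives and the score are bounded by absolute constants, and the first factor identifies $\theta$. The optimal field is the score divided by the Fisher information. So Assumption 1 holds with an absolute $\Lambda$.

The Fisher informations of the two factors are $1$ and at least $\ell/2$. Hence $C_H\le1-\ell/2+\ell^2/4$.

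Let $\bar q=(1-\ell,\frac\ell4,\frac\ell4,\frac\ell4,\frac\ell4)$. Direct calculation gives $\sum_z\bar q(z)^2/q_\theta(z)\le1+\ell^3$. Since the states are diagonal and the loss is convex, we may assume the estimator is a function $\hat\theta(x,z)$ of the outcomes.

We adapt the van Trees argument. Use the prior $\cos^2(\pi\theta/2)$, whose Fisher information is $\pi^2$, and put $w(\theta,x)=\cos^2(\pi\theta/2)\,p_\theta^{\otimes N}(x)$. Integration by parts gives
$$\int\sum_{x,z}(\hat\theta(x,z)-\theta)\,\partial_\theta w(\theta,x)\,\bar q^{\otimes N}(z)\,d\theta=1.$$
By Cauchy-Schwarz, the Bayes risk $R$ obeys $1\le R(N+\pi^2)(1+\ell^3)^N$. As $N\ell^3=\ell/4$, we get $NR\ge1-\ell/4-\pi^2/N$. Subtracting the bound on $C_H$ proves the claim. ∎

## Appendix C: Sample-efficient learning of many-body states

We prove Theorem 5. The filter representation below follows the idea of quantum belief propagation [20]. The lower bound is a finite-sample version of Gill's use of a dual Holevo bound [21].

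**Regularity.** Put $\tilde E_a=E_a-\operatorname{tr}\rho_\theta E_a$. In an eigenbasis of $\rho_\theta$, with eigenvalues $r_i$ and $\nu_{il}=\log(r_i/r_l)$,
$$(\partial_a\rho_\theta)_{il}=-\frac{r_i-r_l}{\nu_{il}}(\tilde E_a)_{il}. \tag{C1}$$
The quotient is read as $r_i$ when $\nu_{il}=0$.

Duhamel's formula and Hölder's inequality bound the first and second derivatives of $\rho_\theta$ by $2$ and $6$ in trace norm. Strong convexity gives Assumption 1(3) with $O_a=E_a$. The influence tuple $-(\nabla^2\log\mathcal Z)^{-1}\tilde E$ shows that $C_H\le K$.

The quotient in (C1) is at most $(r_i+r_l)/2$. For any influence tuple, Cauchy-Schwarz then gives $1\le\operatorname{Var}(E_a)S_{aa}\le S_{aa}$. Hence $C_H\ge p$.

**A regularized optimum.** For real antisymmetric $B$ with $\|B\|\le1-\varepsilon$, let $P=1+iB\succeq\varepsilon$. Define an inner product on Hermitian tuples by
$$\langle X,X'\rangle_\theta=\operatorname{Re}\sum_{a,b}P_{ba}\operatorname{tr}\rho_\theta X_aX'_b.$$
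Then $\langle X,X\rangle_\theta=\operatorname{tr}PZ$, and its maximum over $B$ is $\operatorname{tr}S+(1-\varepsilon)\|\sigma\|_1$.

The function $\operatorname{tr}PZ$ is linear in $B$ and strongly convex in $X$. It therefore has a saddle point $(X,B)$, with $X$ ranging over influence tuples. The minimizer $X=X(\theta)$ is unique, and so continuous in $\theta$. Since $\|\sigma\|_1\le\operatorname{tr}S$, the saddle value $h$ satisfies
$$(1-\varepsilon)C_H\le h\le C_H,\qquad\operatorname{tr}V_\theta(X)\le(1+\varepsilon)C_H. \tag{C2}$$

Lagrange multipliers give a real matrix $M$ such that, for all Hermitian tuples $X'$,
$$\langle X,X'\rangle_\theta=\ell_\theta(X'):=\sum_{b,c}M_{bc}\operatorname{tr}(\partial_c\rho_\theta)X'_b. \tag{C3}$$
The multipliers of the centering constraints vanish, as one sees by taking $X'$ scalar. Taking $X'$ with a single nonzero component equal to some $X_c$ gives $M=\operatorname{Re}(PZ)$. Hence $\operatorname{tr}M=h$ and $\|M\|\le K$.

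**Norm bound.** Equation (C3) is equivalent to
$$\tfrac12\big(\rho_\theta(PX)_b+(\bar PX)_b\rho_\theta\big)=\sum_cM_{bc}\partial_c\rho_\theta. \tag{C4}$$
By (C1), its solution has matrix elements $X_{il}=-g(\nu_{il})M\tilde E_{il}$, where
$$g(\nu)=\frac{\tanh(\nu/2)}{\nu/2}\big(1+iB\tanh(\nu/2)\big)^{-1}.$$
We have $\|g(\nu)\|+\|g'(\nu)\|\le O(\varepsilon^{-2})/(1+|\nu|)$. By Plancherel and Cauchy-Schwarz, $g(\nu)=\int\hat g(s)e^{is\nu}ds$ with $\int\|\hat g\|\le K$. Thus
$$X=-\int\hat g(s)M\,\rho_\theta^{is}\tilde E\rho_\theta^{-is}\,ds,\qquad\|X_a\|\le K. \tag{C5}$$
Part (i) now follows from (C2) and Theorem 2(ii).

**Lower bound.** Freeze $B$, $M$ and $h$ at their values at $\theta^*$. For other $\theta$, let $X^\theta$ solve (C4). It obeys (C5), and taking the trace of (C4) shows that $\operatorname{tr}\rho_\theta X^\theta=0$. The function
$$v(\theta)=\langle X^\theta,X^\theta\rangle_\theta=\max_{X'}\,[2\ell_\theta(X')-\langle X',X'\rangle_\theta]$$
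is $K$-Lipschitz, because its maximizers have norm at most $K$. Also $v(\theta^*)=h$. The sum of $X^\theta$ over $N$ copies solves (C4) for $\rho_\theta^{\otimes N}$ and has squared norm $Nv(\theta)$.

Take an estimator with POVM $\mathsf M$, bias $\mathsf b(\theta)$ and finite maximal risk $R$ on $\mathcal Q$. Let $\mathsf T_a=\int(x_a-\theta_a)\mathsf M(dx)$. The matrix $(\operatorname{tr}\rho_\theta^{\otimes N}\mathsf T_a\mathsf T_b)$ is at most $\mathrm{MSE}(\theta)$ in the semidefinite order [4, Lemma 1]. Hence $\langle\mathsf T,\mathsf T\rangle\le\operatorname{tr}(P\,\mathrm{MSE})\le R$. Applying Cauchy-Schwarz to the $N$-copy form of (C3) gives
$$h+\sum_{a,c}M_{ac}\partial_c\mathsf b_a(\theta)\le\sqrt{Nv(\theta)R}.$$

Average over $\mathcal Q$, whose half-width is $r=N^{-1/4}$. Since $|\mathsf b|\le\sqrt R$, each derivative of the bias averages to at most $\sqrt R/r$ in absolute value. Therefore
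$$h\le\sqrt{NR}\,\big(\sqrt{h+Kr}+Kr\big).$$
As $\frac12\le h\le K$, this gives $NR\ge h-Kr$. Part (ii) follows from (C2). ∎

## Appendix D: Distance to the Bures-Helstrom bound

We prove Theorem 6. Constants may now depend on the model. Write $\varrho=\rho^{\otimes N}$ and $F(A)=N^{-1/2}\sum_iA^{(i)}$.

If an outcome $Y$ has a mean with invertible Jacobian $J$, then $\theta+J^{-1}(Y-\mathbb E_\theta Y)$ is locally unbiased. We call this the *affine correction*.

Apply Lemma A.2 to an optimal influence tuple, with $k=N$ and $\tau=\rho$. By (A3), $J=1+O(N^{-1/2})$. The affine correction and (A4) give $NC_N\le C_H+O(N^{-1/2})$. With (1) and (2), this proves the first assertion, case (a), and the upper bound in (b).

From now on assume (2). Let $X=X^{\rm BH}$, so that $S=(\mathcal I^{\rm BH})^{-1}$ and $\sigma=0$. In case (d), measure the $X_a$ jointly on each copy and average.

A tangent vector $\dot\rho$ commutes with $\rho$ exactly when its logarithmic derivative does, and that derivative is then $\rho^{-1}\dot\rho$. So (b) occurs exactly when
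$$\mathcal D=\{A\in\operatorname{span}_{\mathbb R}X:[A,\rho]=0\}$$
contains two noncommuting operators.

### 1. The lower bounds in (b) and (c)

Choose unit vectors $v,v'$ such that $A=v\cdot X$ and $A'=v'\cdot X$ do not commute. In case (b), choose both operators in $\mathcal D$. By (2), $C=[\![A,A']\!]\ne0$ is centered. Write $F=F(A)$ and $F'=F(A')$.

Take a locally unbiased estimator with finite risk, and let $\Delta=\operatorname{tr}(N\,\mathrm{MSE}-S)$. By Naimark's theorem, its errors are represented by commuting self-adjoint operators $\hat x_a$ after an isometry $\mathcal V$. Define
$$\mathcal N=\sqrt N(v\cdot\hat x)\mathcal V-\mathcal VF,\qquad n=\mathcal V^\dagger\mathcal N,$$
and likewise $\mathcal N'$ and $n'$. These operators are bounded because $\varrho$ has full rank and the risk is finite. Both $n$ and $n'$ are Hermitian. Local unbiasedness and (1) give
$$\|\mathcal N\varrho^{1/2}\|_2^2=v^T(N\,\mathrm{MSE}-S)v\le\Delta.$$
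The same bound holds for $n$, $\mathcal N'$ and $n'$. Commutativity of the $\hat x_a$ gives
$$[F,F']+[F,n']+[n,F']+\mathcal N^\dagger\mathcal N'-\mathcal N'^\dagger\mathcal N=0. \tag{D1}$$

Let $g=e^{iF(C)}$, and apply to (D1) the functional $\varphi(O)=\operatorname{tr}(g\varrho^{1/2}O\varrho^{1/2})$. It satisfies
$$|\varphi(O_1^\dagger O_2)|\le\|O_1\varrho^{1/2}\|_2\|O_2\varrho^{1/2}\|_2.$$
We have $[F,F']=iN^{-1/2}F(C)$, and
$$\varphi(F(C))=\sqrt N\operatorname{tr}\big(e^{iC/\sqrt N}\rho^{1/2}C\rho^{1/2}\big)\big(\operatorname{tr}\rho e^{iC/\sqrt N}\big)^{N-1}.$$
This tends to $i\operatorname{tr}(C\rho^{1/2}C\rho^{1/2})\,e^{-\operatorname{tr}(\rho C^2)/2}\ne0$. So for some $c>0$ and all large $N$,
$$cN^{-1/2}\le|\varphi([F,n'])|+|\varphi([n,F'])|+2\Delta. \tag{D2}$$
The two commutator terms are $O(\sqrt\Delta)$. Hence $\Delta\ge c'/N$, which is the lower bound in (c).

In case (b), $F$, $F'$ and $F(C)$ commute with $\varrho$. Then $\varphi([F,n'])=\operatorname{tr}([g,F]\varrho^{1/2}n'\varrho^{1/2})$. The operator $[\![C,A]\!]$ is centered, so Duhamel's formula gives
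$$\|[g,F]\varrho^{1/2}\|_2\le N^{-1/2}\|F([\![C,A]\!])\varrho^{1/2}\|_2=O(N^{-1/2}).$$
The same holds for $F'$. The commutator terms in (D2) are now $O(\sqrt{\Delta/N})$, which forces $\Delta\ge c'N^{-1/2}$.

### 2. The upper bound in (c)

We use the beam-splitter coupling proposed by Tsang [9] and bound its finite-size error. The operators in $\mathcal D$ will be measured directly on the copies.

**The measurement.** Let $e_1,\dots,e_r$ be a basis of a complement of $\mathcal D$ in $\operatorname{span}X$. A functional $\omega(A,\cdot)$ vanishes exactly when $[A,\rho]=0$. The functionals $\omega(e_l,\cdot)$ are therefore linearly independent, and there are centered Hermitian $f_l$ with $\omega(e_i,f_l)=\delta_{il}$. By (2), $\omega(e_i,e_l)=0$.

Prepare $r$ oscillators in the vacuum, with quadratures satisfying $[\![Q_i,\Pi_l]\!]=\delta_{il}$. Evolve for time $\pi/2$ under
$$\mathcal H=\sum_l\big(F(e_l)\Pi_l-F(f_l)Q_l\big).$$
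Write $X_a=D_a+\sum_lc_{al}e_l$ with $D_a\in\mathcal D$. The observables $F(D_a)+\sum_lc_{al}Q_l$ commute, because $\mathcal D$ is commutative. Measure them and call the outcomes $\sqrt NY_a$.

The operator $\mathcal H$ is linear in the quadratures with matrix coefficients. It is thus essentially self-adjoint on Schwartz vectors, and its evolution preserves them. This justifies the calculations below.

**Equations of motion.** The Heisenberg equations $\dot O=[\![O,\mathcal H]\!]$ read $\dot Q_l=F(e_l)$ and $\dot\Pi_l=F(f_l)$. For centered $A$,
$$\dot F(A)=\sum_l\big(\omega(A,e_l)\Pi_l-\omega(A,f_l)Q_l\big)+N^{-1/2}b_A. \tag{D3}$$
Here $b_A$ is a fixed sum of products of one quadrature and one $F(A')$ with $A'$ centered.

Fix a basis of the centered Hermitian operators. A *word* is a product of quadratures and of operators $F(A)$ with $A$ in this basis. By the Leibniz rule,
$$[\![w,\mathcal H]\!]=\mathcal L_0w+N^{-1/2}\mathcal L_1w.$$
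Both maps act on formal words and are independent of $N$. The map $\mathcal L_0$ preserves length. The map $\mathcal L_1$ raises length by one, and every word it produces contains a factor $F(A)$.

**Moment bounds.** Let $\Psi$ be a purification of $\varrho$ tensored with the vacuum. Set
$$\phi(s)=\max_{\text{length}(w)\le3}\|we^{-is\mathcal H}\Psi\|.$$
In the expectation of a product of centered one-copy operators, only terms with no singly occurring copy survive. Hence $\phi(0)=O(1)$. For the same reason, and because odd vacuum moments vanish,
$$\langle\Psi,w\Psi\rangle=O(N^{-1/2})\quad\text{for words of length three}. \tag{D4}$$

In each word of $\mathcal L_1w$, commute one factor $F(A)$ to the far left. The extra terms are words no longer than $w$, with bounded coefficients. Since $N^{-1/2}\|F(A)\|\le\|A\|$, we obtain
$$\|[\![w,\mathcal H]\!]e^{-is\mathcal H}\Psi\|=O(\phi(s))$$
for words of length at most three. Grönwall's inequality gives $\phi(s)=O(1)$ on $[0,\pi/2]$.

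**Expansion.** The Heisenberg evolution $w(s)$ obeys
$$w(s)=e^{s\mathcal L_0}w+N^{-1/2}\int_0^s\big(\mathcal L_1e^{(s-s')\mathcal L_0}w\big)(s')\,ds'.$$
By (D3), $\mathcal L_0$ sends $Q_l$ to $F(e_l)$, sends $F(e_l)$ to $-Q_l$, and annihilates $F(D_a)$. Thus $e^{\pi\mathcal L_0/2}$ sends the $a$th measured observable to $F(X_a)$. Applying the integral equation twice gives, in the Heisenberg picture,
$$\sqrt NY_a=F(X_a)+N^{-1/2}G_a+N^{-1}R_a.$$
Here $G_a$ is a fixed combination of words of length two, and $\|R_a\Psi\|=O(1)$ by the bound on $\phi$.

By (D4), $N\mathbb E[Y_aY_b]=S_{ab}+O(1/N)$. Since $\partial_b\varrho=\frac12\{\varrho,\sqrt NF(L_b^{\rm BH})\}$, the same estimate gives
$$\partial_b\mathbb EY_a=\operatorname{Re}\big\langle F(L^{\rm BH}_b)\Psi,\sqrt NY_a\Psi\big\rangle=\delta_{ab}+O(1/N).$$
The affine correction therefore has $N\operatorname{tr}\mathrm{MSE}\le\operatorname{tr}S+O(1/N)$. This proves the upper bound in (c) and completes the proof of Theorem 6. ∎
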